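# The minimal penalty for model selection with correlated high-dimensional data

Claude

*Autonomous unpublished manuscript*

## Summary

An information criterion that searches over subsets of $p$ predictors must charge roughly $2\log p$ per predictor to avoid overfitting. Existing guarantees for general designs add a positive multiple of $\log\log p$, as in the corrected risk inflation criterion RIC$_c$. We show that the right correction has the opposite sign. For Gaussian errors and every design matrix, exhaustive search with penalty $2\log p+c\log\log p$ overfits with vanishing probability whenever $c>-1/2$. In particular, the uncorrected RIC suffices. If either the model size is bounded or the smallest sparse eigenvalue is bounded away from zero, the conclusion holds for every $c>-1$, and this is best possible. Both results follow from a finite-sample inequality that compares a search over all subsets with $p$ tests of single predictors. Its proof combines the linear structure of the model space with entropy estimates.

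**Keywords:** Information criterion; minimal penalty; overfitting; RIC; selection consistency; spurious correlation

## 1 Introduction

When predictors are numerous, some of them fit the noise well by chance. When they are also correlated, a group of predictors may fit the noise well although none of its members does. A selection rule has to guard against all such groups, and the price of that protection determines how weak a signal it can detect. This article studies that price for criteria of the form

$$\mathrm{IC}_\lambda(M)=\|\mathbf Y_n-\widehat\mu_n(M)\|^2+\lambda|M|\sigma^2,\tag{1}$$

where $\widehat\mu_n(M)$ is the least squares fit of model $M$ to $n$ observations. Familiar choices are $\lambda=\log n$ for BIC (Schwarz, 1978), $\lambda=2\log p$ for RIC (Foster and George, 1994), and $\lambda=2\log p+2\log\log p$ for RIC$_c$ (Zhang and Shen, 2010).

Zhang and Shen (2010) bounded the overfitting probability of (1) with no assumption on the design. Their bound shows that

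$$\lambda=2\log p+c\log\log p\tag{2}$$

suffices when $c>1$. For an orthogonal design, a direct calculation shows that $c>-1$ is necessary and sufficient. RIC lies in the middle of this gap, which leaves two questions.

1. *Does RIC need a correction in order to be consistent for general designs?*
2. *Can correlation among predictors force a larger coefficient $c$ than orthogonality does?*

Related work does not decide them. The extended BIC of Chen and Chen (2008) and Luo and Chen (2013) is analyzed with a margin in the leading term, and Fan and Tang (2013) recommend a penalty of larger order than $\log p$. The Gaussian result of Kim, Kwon and Choi (2012) has the same boundary $c=1$, which is the smallest published value for general designs that we know of. The theory of minimal penalties (Birgé and Massart, 2007; Arlot, 2019) is mainly about prediction. Guo, Zhu and Fan (2020) and Gao and Aragam (2025) study subset selection under dependence at the level of rates. Šidák's (1967) inequality shows that independence is least favorable for predictors tested one at a time, but it does not cover their joint fit.

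We answer the first question in the negative for every design. We answer the second in the negative under either a bound on the model size, as in Chen and Chen (2008), or a lower bound on sparse eigenvalues. Neither answer needs an irrepresentable or incoherence condition.

The proof starts from the principle that selection bias is controlled by mutual information (Russo and Zou, 2016). Used alone, that principle reproduces the union bound. The additional step compares two overfitted models that share one predictor. Conditionally independent copies of this kind are familiar from entropy arguments in combinatorics (Tao, 2010).

Section 2 states the probability bound and its consequences. Section 3 examines two designs, Section 4 records what remains open, and Section 5 contains the proofs.

## 2 Consistent model selection at and below RIC

Let $\mathbf Y_n=\mu_n+\epsilon_n$, where $\epsilon_n\sim N(0,\sigma^2\mathbf I)$ and $\sigma^2$ is known. The design has fixed columns $\mathbf X_1,\dots,\mathbf X_p$, and $p$ may exceed $n$. Write $P(M)$ for the projection onto the span of the columns in $M$, and $Q(M)=\mathbf I-P(M)$. The smallest true model $M_0$ satisfies $P(M_0)\mu_n=\mu_n$.

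For $j\notin M_0$, let $x_j$ be $Q(M_0)\mathbf X_j$ scaled to unit length. Columns with $Q(M_0)\mathbf X_j=0$ cannot improve the fit of a model containing $M_0$, so they are left out of this list. Let $P_S$ project onto $V_S=\operatorname{span}\{x_j:j\in S\}$, and put $y=\epsilon_n/\sigma$. Then

$$\mathrm{IC}_\lambda(M_0)-\mathrm{IC}_\lambda(M_0\cup S)=\sigma^2\big(\|P_Sy\|^2-\lambda|S|\big).$$

**DEFINITION 1** *A nonempty set $S$ is winning if $\|P_Sy\|^2\ge\lambda|S|$. The overfitting event $O_\lambda(K)$ occurs if some winning set has at most $K$ elements. Unrestricted exhaustive search corresponds to $K=\infty$.*

**DEFINITION 2** *The sparse eigenvalue $\phi\in(0,1]$ is the smallest eigenvalue of the Gram matrices of all linearly independent families $(x_j)_{j\in S}$ with $|S|\le\lambda$.*

Outside $O_\lambda(K)$, the model $M_0$ beats all of its supersets with at most $K$ extra predictors. A bound on this event therefore also applies when (1) is minimized over a data-dependent list containing $M_0$, such as a least angle regression path.

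### 2.1 A probability bound

Put

$$\nu=p\,\lambda^{-1/2}e^{-\lambda/2}.$$

Up to a constant, $\nu$ equals $p\Pr(\chi_1^2\ge\lambda)$, the Bonferroni bound for $p$ single predictors. The bound of Zhang and Shen (2010), when it is small, has order $\lambda\nu$. The extra factor $\lambda$ accounts for the gap between $c=1$ and $c=-1$.

**THEOREM 1** *There is an absolute constant $C$ such that, for all $n$ and $p$, every design, every $M_0$, every $\lambda\ge3$ and every $1\le K\le\infty$,*

$$\Pr\{O_\lambda(K)\}\le C(\log\lambda)^{3/2}\,\min\big\{\lambda^{1/4},\,K^{1/2},\,\phi^{-1/2}\big\}\,\nu.\tag{3}$$

In the remaining statements $p\to\infty$, the design may vary arbitrarily with $p$, and $\lambda$ is given by (2) with $c$ fixed.

**COROLLARY 2.1** *If $c>-1/2$, then $\Pr\{O_\lambda(\infty)\}\to0$ uniformly over all designs. For RIC this probability is $O\{(\log p)^{-1/4}(\log\log p)^{3/2}\}$.*

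**COROLLARY 2.2** *If $c>-1$ and $\min\{K,1/\phi\}=(\log p)^{o(1)}$, then $\Pr\{O_\lambda(K)\}\to0$.*

Excluding models that omit a true predictor requires a condition on the signal.

**COROLLARY 2.3** *In the setting of Corollary 2.1 or 2.2, let $|M_0|\ge1$ be fixed. Let $\widehat M$ minimize (1) over a family that contains $M_0$ and whose members satisfy $|M\setminus M_0|\le K$. Suppose that*

$$\frac{\min\big\{\|Q(M)\mu_n\|^2:\ M\not\supseteq M_0,\ |M\setminus M_0|\le\lambda|M_0|\big\}}{\sigma^2(\log p)^2}\to\infty.\tag{4}$$

*Then $\Pr(\widehat M=M_0)\to1$.*

For fixed $\sigma$, condition (4) holds when its numerator has order $n$ and $\log p=o(\sqrt n)$.

Theorem 1 also applies to BIC, for which $\nu=p/\sqrt{n\log n}$. For every design, its overfitting probability vanishes if $p\le\sqrt n(\log n)^{1/4-\gamma}$ for some $\gamma>0$. This includes the boundary case $p\asymp\sqrt n$.

### 2.2 The minimal coefficient

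The next theorem is a standard second moment calculation. It shows that Corollary 2.2 is sharp.

**THEOREM 2** *Let $|M_0|$ be fixed. Suppose that $Q(M_0)\mathbf X_j\ne0$ for all $j\notin M_0$, and that $\max_{i\ne j}|\langle x_i,x_j\rangle|=o(1/\log p)$. Then $\phi\to1$. Moreover, $\Pr\{O_\lambda(1)\}$ tends to one if $c<-1$, and stays bounded away from zero if $c=-1$.*

Thus $c>-1$ is necessary and sufficient for the overfitting probability to vanish uniformly in each of two classes of problems:

- all designs, with a fixed bound on the number of extra predictors;
- all designs with $\phi$ bounded away from zero, with no bound on the model size.

The first statement has a consequence for spurious correlation. For fixed $k$, any $\gamma>0$ and any design, with probability tending to one,

$$\max_{|S|=k}\|P_Sy\|^2\le k\{2\log p-(1-\gamma)\log\log p\}.$$

For orthogonal predictors the left side is the sum of the $k$ largest of independent $\chi^2_1$ variables. It equals $k(2\log p-\log\log p)+O_P(1)$; compare Fan, Shao and Zhou (2018). No pattern of correlation increases the maximum spurious fit at the order $\log\log p$.

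## 3 Examples

### 3.1 Weakly correlated predictors

For an orthogonal design, the probability of not overfitting is $\{\Pr(\chi_1^2<\lambda)\}^{p-|M_0|}$. With $p=30$ and $|M_0|=3$, this is about $0.78$ for RIC and $0.94$ for RIC$_c$. These values agree with the simulations of Zhang and Shen (2010), who report $0.765$–$0.825$ and $0.930$–$0.965$.

The advantage of RIC$_c$ in those experiments is real, but it reflects the rate of convergence. The overfitting probability of RIC decreases only like $(\pi\log p)^{-1/2}$.

The lower bound is not confined to $p\le n$. Independent Gaussian columns satisfy the hypothesis of Theorem 2 with probability tending to one when $n/(\log p)^3\to\infty$.

### 3.2 Nearly collinear predictors

Let $x_j$ be proportional to $e_0+\delta e_j$, where $e_0,e_1,\dots$ are orthonormal and $0<\delta=o(1/\sqrt{\log p})$. Every single-predictor statistic is then close to $\langle y,e_0\rangle^2$. With probability tending to one, no single predictor wins.

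However, $V_{\{i,j\}}$ contains $e_i-e_j$. The pair wins whenever $\langle y,e_i\rangle\ge\sqrt\lambda$ and $\langle y,e_j\rangle\le-\sqrt\lambda$. For $c<-1$ such a pair exists with probability tending to one.

Here the direction responsible for selecting predictor $j$ is $e_j$, which is almost orthogonal to $x_j$. The proof of Theorem 1 finds such a direction for every design. It is the conditional mean of the noise, given that the predictor is selected with a specified sign.

## 4 Summary

The positive $\log\log p$ term in existing guarantees comes from the union bound and is not needed for consistency. Under a bound on either the model size or the sparse eigenvalue, the minimal penalty is $2\log p-(1+o(1))\log\log p$.

One case is not fully resolved. With neither restriction, we place the critical coefficient in $[-1,-1/2]$ but do not determine it. We also do not know whether the factor $(\log\lambda)^{3/2}$ in (3) can be removed.

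## 5 Technical proofs

### 5.1 Appendix A: Proof of Theorem 1

The letter $C$ denotes absolute constants that may change from line to line. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $N_u$ for $N(u,\mathbf I)$. Besides chain rules and data processing, we use four standard facts.

- **(F1)** If $\int e^\Psi d\rho'\le1$, then $D(\rho\|\rho')\ge\int\Psi\,d\rho$. In particular, if $\rho$ has mean $u'$, then $D(\rho\|N(u,s\mathbf I))\ge\|u'-u\|^2/(2s)$.
- **(F2)** The quadratic Wasserstein distance satisfies $W_2^2(\rho,N_0)\le2D(\rho\|N_0)$ (Talagrand, 1996).
- **(F3)** If $\delta$ is a finitely valued random vector and $g\sim N_0$ is independent of it, then
$$2I(\delta;\delta+g)=\int_0^1\mathbb E\big\|\delta-\mathbb E(\delta\mid\sqrt s\,\delta+g)\big\|^2ds$$
(Guo, Shamai and Verdú, 2005). In particular, the left side is at most $\mathbb E\|\delta-u\|^2$ for every constant $u$.
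- **(F4)** An integer variable $N$ satisfies $H(N)\le\beta^{-1}\log(1+\mathbb E|N|^\beta)+C$ for $\beta\in\{1/2,2\}$. This follows by comparison with the distribution proportional to $\exp\{-|i|^\beta/(1+\mathbb E|N|^\beta)\}$.

**Reduction.** Let $E_k$ be the event that the smallest winning set has size $k$. The normal tail bound and Chernoff's bound $\Pr(\chi_k^2\ge\lambda k)\le(\lambda e^{1-\lambda})^{k/2}$ give

$$\Pr(E_1)\le\nu,\qquad\Pr(E_k)\le(5\lambda\nu/k)^k.\tag{5}$$

The theorem is trivial if $\nu\ge1$. If $\nu\le\lambda^{-2}$, it follows by summing (5). For $k>\lambda$, (5) gives $\Pr(E_k)\le(5\nu)^k$. We may therefore fix

$$\lambda^{-2}\le\nu\le1,\qquad2\le k\le\lambda.$$

Put

$$\ell=\log\lambda,\qquad B=k\ell,\qquad A=\log(2p).$$

Then $|2A-\lambda|\le C\ell$.

On $E_k$, let $S$ be the first winning set of size $k$ in some fixed ordering. Its vectors are linearly independent, since otherwise a smaller set would win. Let $E_k'=E_k\cap\{\|P_Sy\|^2\le4\lambda k\}$. Chernoff's bound gives $\Pr(E_k\setminus E_k')\le\nu^k$.

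Write $\Pr(E'_k)=e^{-L}$. If $L>2B$, then $\Pr(E_k')\le\nu^k$. So assume $L\le2B$. From now on, $\mathbb P$, $\mathbb E$ and all information quantities refer to $y$ conditioned on $E_k'$.

**Encoding the winning fit.** For each possible $S$, choose a 1-net of the ball of radius $2\sqrt{\lambda k}\le2\lambda$ in $V_S$. We may take it inside the ball, with at most $(9\lambda)^k$ points, all having nonzero coefficients in the basis $(x_j)_{j\in S}$. Indeed, it suffices to perturb a $1/2$-net. Let $v$ be the net point nearest to $P_Sy$.

Treat the signed vectors $\pm x_j$ as an alphabet of at most $2p$ symbols, and write

$$v=\sum_{i=1}^kb_i\,x_{J_i},\qquad b_i>0,$$

where $J=(J_1,\dots,J_k)$ lists the signed predictors in uniformly random order. Define

$$U=(J,v),\qquad a=\mathbb E(y\mid U),\qquad r=a-v,\qquad m_j=\mathbb E(y\mid J_1=j).$$

The variable $U$ is finitely valued. The coordinates of $J$ are exchangeable, and $v,a,r$ do not depend on their order.

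For a finitely valued variable $Z$ and a vector $u=u(Z)$, expanding the Gaussian likelihood ratio gives

$$L+I(y;Z)=\mathbb E\Big\{\langle y,u\rangle-\tfrac12\|u\|^2\Big\}+\mathbb E\,D(\mathbb P_{y\mid Z}\|N_u).\tag{6}$$

In particular,

$$\mathbb E\|\mathbb E(y\mid Z)\|^2\le2L+2I(y;Z).\tag{7}$$

The proof rests on six lemmas. The first says that $J$ has nearly maximal entropy and that $y$ is nearly $N_a$ given $U$.

**LEMMA 1** *Put $\tau=kA-H(J)$ and $\Delta=\mathbb E\,D(\mathbb P_{y\mid U}\|N_a)$. Then*

$$\|a\|^2\ge\lambda k-1,\qquad H(U)\le kA+CB,\qquad\tau+\Delta+\mathbb E\|r\|^2\le CB.$$

*Proof.* Since $v\in V_S$,

$$2\langle y,v\rangle-\|v\|^2=\|P_Sy\|^2-\|P_Sy-v\|^2\ge\lambda k-1.$$

Conditioning on $U$ gives $\|a\|^2-\|r\|^2\ge\lambda k-1$. Also $H(U)\le kA-\tau+k\log(9\lambda)$, and $\tau\ge0$. Hence (6) yields

$$\tfrac12(\lambda k-1)+\tfrac12\mathbb E\|r\|^2+\Delta\le L+H(U)\le\tfrac12\lambda k-\tau+CB.\qquad\blacksquare$$

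The second lemma shows that weakly dependent copies of $a$ are almost orthogonal.

**LEMMA 2** *For any coupling $(U,U')$ of two copies of $U$, the corresponding vectors satisfy*

$$\mathbb E|\langle a,a'\rangle|\le C\{B+I(U;U')\}.$$

*Proof.* Put $D_0=\Delta+L+I(U;U')+\log2$. Draw $y'$ from the conditional law of the noise given $U'$, conditionally independently of $U$. Let $s\in\{-1,1\}$ be the sign of $\langle a,a'\rangle$. Set

$$\bar U=(U',s),\qquad\bar y=sy',\qquad\bar a=sa',\qquad w=(\bar y+g)/\sqrt2,$$

with $g\sim N_0$ independent. By convexity of relative entropy and symmetry of $N_0$,

$$\mathbb E\,D(\mathbb P_{\bar y\mid U}\|N_0)\le L+I(y';U,s)\le D_0,\qquad\mathbb E\,D(\mathbb P_{\bar y\mid U,\bar U}\|N_{\bar a})=\Delta.\tag{8}$$

If $\bar y$ had law $N_u$, its law given $w$ would be $N(w/\sqrt2+u/2,\mathbf I/2)$. The chain rule, (8) and (F1) therefore give

$$\mathbb E\big\|\mathbb E(\bar y\mid U,w)-w/\sqrt2\big\|^2\le D_0,$$

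$$\mathbb E\big\|\mathbb E(\bar y\mid U,\bar U,w)-w/\sqrt2-\bar a/2\big\|^2\le D_0.$$

Taking the conditional expectation of the second vector given $(U,w)$ and subtracting the first, we obtain

$$\mathbb E\|\mathbb E(\bar a\mid U,w)\|^2\le16D_0.\tag{9}$$

Given $U$, the laws of $w$ and of $y-a$ both have average relative entropy at most $D_0$ from $N_0$. By (F2), we can construct $\tilde y$ such that $(\tilde y,U)$ has the law of $(y,U)$ and

$$\tilde y=a+w+\varepsilon,\qquad\mathbb E\|\varepsilon\|^2\le8D_0.$$

We take $\tilde y$ conditionally independent of $\bar U$ given $(U,w)$. Then (9) implies $|\mathbb E\langle\varepsilon,\bar a\rangle|\le12D_0$.

Given $(U,\bar U)$, the vector $w$ has mean $\bar a/\sqrt2$. By (8), its average relative entropy from $N_{\bar a/\sqrt2}$ is at most $\Delta$. Consequently

$$I(\tilde y;\bar U)\le I(U;\bar U)+I(w;\bar U\mid U)\le I(U;U')+\log2+\tfrac14\mathbb E\|a\|^2+\Delta.$$

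Apply (6) to $\tilde y$, with $Z=\bar U$ and $u=\bar a/\sqrt2$. Since $\mathbb E\langle w,\bar a\rangle=\mathbb E\|a\|^2/\sqrt2$, the terms containing $\mathbb E\|a\|^2$ cancel. What remains is

$$\mathbb E|\langle a,a'\rangle|+\mathbb E\langle\varepsilon,\bar a\rangle\le\sqrt2\,D_0.$$

The claim follows from Lemma 1. $\blacksquare$

**Two models sharing a predictor.** Write $T=(J_2,\dots,J_k)$ and $m=m_{J_1}$. Let $U'=(J_1,T',v')$ be a copy of $U$ that is conditionally independent of $(y,U)$ given $J_1$. If $T^{(1)},\dots,T^{(d)}$ are conditionally independent copies of $T$ given $J_1$, then

$$H(J_1,T^{(1)},\dots,T^{(d)})=dH(J)-(d-1)H(J_1)\ge A+d(k-1)A-d\tau.\tag{10}$$

Put $\alpha_0=\min(1,b_1'/b_1)$ and $\alpha_0'=\min(1,b_1/b_1')$. The shared predictor cancels from $\alpha_0v-\alpha_0'v'$, so this vector lies in the span of the predictors in $T$ and $T'$. This is where we use the fact that each predictor contributes a single direction.

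Round this vector to a point $\hat d$ of a 1-net of the ball of radius $4\lambda$ in that span. Round $\alpha_0,\alpha'_0$ upward to multiples $\alpha,\alpha'$ of $1/\lceil\lambda\rceil$. Define

$$Z=(T,T',\alpha,\alpha',\hat d),\qquad\theta=\min(\alpha,\alpha')>0,$$

and note that $\max(\alpha,\alpha')=1$. Given $(T,T')$, the variable $Z$ takes at most $e^{CB}$ values. Thus (10) gives

$$H(J_1\mid Z)\ge A-CB,\qquad H(T,T')\ge2(k-1)A-CB.\tag{11}$$

By construction and Lemma 1,

$$\alpha a-\alpha'a'=\hat d+\xi,\qquad\xi=\alpha r-\alpha'r'+\zeta,\qquad\|\zeta\|\le3,\qquad\mathbb E\|\xi\|^2\le CB.\tag{12}$$

Finally, put

$$h=\mathbb E(a\mid Z),\qquad e=a-h,\qquad q=\mathbb E(\|e\|^2\mid Z),$$

and define $h',e',q'$ in the same way from $a'$.

**LEMMA 3** *We have $\mathbb E(\lambda-q)_++\mathbb E(\lambda-q')_+\le CB$.*

*Proof.* Let $f(\cdot\mid j)$ be the mass function of $T$ given $J_1=j$. Set

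$$\iota=(k-1)A+\log f(T'\mid J_1),\qquad\Lambda=\langle y,h\rangle-\tfrac12\|h\|^2.$$

Then $\mathbb E\iota\le\tau$ and $\mathbb E\exp(-\iota)\le1$. Since $x_+\le\exp x$, it follows that $\mathbb E\iota_+\le\tau+1$.

The pair $(y,T)$ determines $J_1$. Hence the density of $(y,Z)$, with respect to $N_0$ times counting measure, is at most $\exp(L)f(T'\mid J_1)$. For each value of $Z$, the function $\exp\Lambda$ has integral one under $N_0$. Summing over the values of $Z$ gives

$$\mathbb E\exp(\Lambda-\iota)\le\exp\{(k-1)A+CB\}.$$

Therefore $\mathbb E\{\Lambda-(k-1)A\}_+\le CB$.

Since $\mathbb E(y\mid Z)=h$, we have $\mathbb E(\Lambda\mid Z)=\|h\|^2/2$. Jensen's inequality now gives $\mathbb E\{\|h\|^2-\lambda(k-1)\}_+\le CB$. By Lemma 1, $q\ge\lambda k-1-\|h\|^2$, which proves the bound for $q$. The same argument applies to $q'$. $\blacksquare$

The next lemma is the central step. It shows that each selected predictor contributes a vector of squared length close to $\lambda$ that depends on that predictor alone. Put

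$$\Lambda_i=\langle y,m_{J_i}\rangle-\tfrac12\|m_{J_i}\|^2.$$

**LEMMA 4** *We have*

$$\mathbb E|\Lambda_1-\lambda/2|+\mathbb E\big|\|m\|^2-\lambda\big|+\mathbb E|\langle m_{J_1},m_{J_2}\rangle|\le CB.\tag{13}$$

*There is also an event $G$, determined by $Z$, such that $\mathbb P(G^c)\le CB/\lambda$ and*

$$\mathbb E\,1_G\big\{|q-\lambda|+|q'-\lambda|+\|e-m\|^2+\|e'-m\|^2\big\}\le CB.\tag{14}$$

*Proof.* Summing over the values of $J_1$ gives $\mathbb E\exp\Lambda_1\le\exp(L+A)$. Since $\mathbb E(\Lambda_1\mid J_1)=\|m\|^2/2$, we obtain

$$\mathbb E(\Lambda_1-\lambda/2)_+\le CB,\qquad\mathbb E\|m\|^2\le\lambda+CB.\tag{15}$$

Define

$$\kappa=\mathbb E(\langle e,e'\rangle\mid Z)=\mathbb E(\langle a,a'\rangle\mid Z)-\langle h,h'\rangle.$$

We first control $\kappa$ on an arbitrary event $F$ determined by $Z$. Let $U^F$ equal $U'$ on $F$. On $F^c$, draw $U^F$ afresh from the law of $U'$ given $Z$. Then $U^F$ has the law of $U$, and (11) gives

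$$H(U,U^F)\ge H(T,T')+2H(J_1\mid Z)-A\,\mathbb P(F)\ge2kA-CB-A\,\mathbb P(F).$$

Thus $I(U;U^F)\le CB+A\,\mathbb P(F)$. Apply Lemma 2, first with $F$ empty and then with general $F$. This yields

$$\mathbb E|\langle h,h'\rangle|\le CB,\qquad\mathbb E\,1_F|\kappa|\le C\{B+\lambda\mathbb P(F)\}.\tag{16}$$

Because $\mathbb E\langle a,a'\rangle=\mathbb E\|m\|^2$, we also have

$$\big|\mathbb E\kappa-\mathbb E\|m\|^2\big|\le CB.\tag{17}$$

Now put

$$\eta=\mathbb E(\|\alpha e-\alpha'e'\|^2\mid Z),\qquad\psi=\eta+(\lambda-q)_++(\lambda-q')_+.$$

By (12), $\alpha e-\alpha'e'=\xi-\mathbb E(\xi\mid Z)$. Together with Lemma 3, this gives $\mathbb E\psi\le CB$. Expanding $\eta$ gives the identity

$$2\theta(\kappa-\lambda)=\lambda(1-\theta)^2+\alpha^2(q-\lambda)+\alpha'^2(q'-\lambda)-\eta.$$

Take $F=\{\psi>\lambda/8\}$ and $G=F^c\cap\{\theta\ge1/2\}$. There are three cases.

- On $F$, Markov's inequality and (16) give $\mathbb P(F)\le CB/\lambda$ and $\mathbb E\,1_F|\kappa-\lambda|\le CB$.
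- On $F^c\setminus G$, the identity gives $\kappa-\lambda\ge\lambda/8$.
- On $G$, it gives $\kappa-\lambda\ge\frac18\{(q-\lambda)_++(q'-\lambda)_+\}-\psi$.

Adding these and using (17),

$$\frac\lambda8\,\mathbb P(F^c\setminus G)+\frac18\,\mathbb E\,1_G\{(q-\lambda)_++(q'-\lambda)_+\}\le\mathbb E\|m\|^2-\lambda+CB.$$

By (15), the right side is at most $CB$. With Lemma 3, this proves the bounds on $\mathbb P(G^c)$, $q$ and $q'$. The left side is nonnegative, so $\mathbb E\|m\|^2\ge\lambda-CB$. Together with (15), this bounds the first term of (13). Conditioning on $J_1$ bounds the second.

For the third term, draw one copy of $U$ from its law given that its first symbol equals $J_1$. Independently, draw another given that its first symbol equals $J_2$. Their mutual information is at most $I(J_1;J_2)\le\tau$. Jensen's inequality and Lemma 2 complete the proof of (13). The same argument, conditioning on $Z$ and on $J_1$, gives $\mathbb E|\langle h,m\rangle|\le CB$, because $I(Z;J_1)\le CB$ by (11).

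Finally,

$$\mathbb E\,1_G\|e-m\|^2=\mathbb E\,1_G\big\{q+\|m\|^2-2\langle y,m\rangle+2\langle h,m\rangle\big\}.$$

On $G$, each of $q$, $\|m\|^2$ and $\langle y,m\rangle$ is within $CB$ of $\lambda$ in $L^1$. The display is therefore at most $CB$. The argument for $e'$ is the same. $\blacksquare$

We next show that, once the predictors are known, their fit has a short description.

**LEMMA 5** *Let $\omega$ be either*

$$\omega_1=\sqrt B\qquad\text{or}\qquad\omega_2=\phi^{-1/2}\big(\sqrt\ell+B/\sqrt\lambda\big).$$

*There is a finitely valued random vector $\hat v\in V_S$ such that*

$$\mathbb E\|v-\hat v\|^2\le k,\qquad H(\hat v\mid J)\le k\log\omega+Ck.$$

*Proof for $\omega_1$.* Let $U^*=(J,v^*)$ be a conditionally independent copy of $U$ given all of $J$. Put $\delta=a-a^*$ and $W=\delta+g$, with $g\sim N_0$ independent.

Construct $Z^*,G^*,h^*,e^*$ from $U^*$ as before, using a fresh partner with the same first symbol. By (10) with $d=3$,

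$$H(J_1\mid Z,Z^*)\ge A-CB.$$

The vector $m$ cancels in the identity

$$\delta-(h-h^*)=(e-m)-(e^*-m).$$

Use (F3) on $G\cap G^*$, and the entropy bound $A$ on its complement. By Lemma 4,

$$I(J_1;W\mid Z,Z^*)\le\tfrac12\mathbb E\,1_{G\cap G^*}\|\delta-h+h^*\|^2+2A\,\mathbb P(G^c)\le CB.$$

It follows that $H(J_1\mid T,W)\ge A-CB$. By the chain rule and exchangeability,

$$H(J\mid W)\ge\sum_{i=1}^kH\big(J_i\mid(J_l)_{l\ne i},W\big)\ge kA-CkB.$$

Consequently

$$I(\delta;W)\le I(J;W)+H(v,v^*\mid J)\le CkB.$$

For $0\le s\le1$, let $W_s=\sqrt s\,\delta+g$. Inequality (7) holds for $W_s$ by the same calculation. By data processing, it gives $\mathbb E\|\mathbb E(a\mid W_s)\|^2\le2L+2I(\delta;W)$, and likewise for $a^*$. Substituting in (F3),

$$\mathbb E\|\delta\|^2\le2I(\delta;W)+8\{L+I(\delta;W)\}\le CkB.$$

Since $\mathbb E\|r\|^2\le CB$, we conclude that $\mathbb E\|v-\mathbb E(v\mid J)\|^2\le CkB$.

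Round the coordinates of $v-\mathbb E(v\mid J)$ to integers in an orthonormal basis of $V_S$, and add back $\mathbb E(v\mid J)$. By (F4) with $\beta=2$ and concavity of the logarithm, the resulting $\hat v$ has the required properties.

*Proof for $\omega_2$.* The vectors $e,e'$ have conditional mean zero given $Z$. So (12) gives

$$\alpha^2q-\alpha'^2q'=\mathbb E\big(\langle\xi,\alpha e+\alpha'e'\rangle\mid Z\big).$$

Note that $|\alpha^2-\alpha'^2|\ge1-\theta$. On $G$, replace $q,q'$ by $\lambda$ and $e,e'$ by $m$. By (12), (14) and the Cauchy–Schwarz inequality, the expected error is at most $CB$. Since also $\lambda\mathbb P(G^c)\le CB$,

$$\lambda\,\mathbb E(1-\theta)\le CB+2\,\mathbb E|\langle\xi,m\rangle|\le C\big\{B+\sqrt\lambda+\mathbb E|\langle r,m\rangle|\big\}.$$

By exchangeability and (13),

$$k\,\mathbb E|\langle r,m\rangle|\le\mathbb E\Big[\|r\|\Big(\sum_{i,l}|\langle m_{J_i},m_{J_l}\rangle|\Big)^{1/2}\Big]\le C\sqrt{B(k\lambda+k^2B)}.$$

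Thus $\mathbb E(1-\theta)\le C(\sqrt{\lambda\ell}+B)/\lambda$.

The definition of $\phi$ gives $\sum_ib_i^2\le4\lambda k/\phi$, and hence $\mathbb Eb_1\le2\sqrt{\lambda/\phi}$. Also $|b_1-b_1'|\le(1-\theta+1/\lambda)(b_1+b_1')$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E|b_1-b_1'|^{1/2}\big)^2\le C\omega_2.$$

Round each $b_i$ to an adjacent integer $\hat b_i$, independently and without bias, and put $\hat v=\sum_i\hat b_ix_{J_i}$. The predictors have unit length, so $\mathbb E\|v-\hat v\|^2\le k/4$.

Given $J_1$, the variables $\hat b_1$ and $b'_1$ are independent. Since $\omega_2\ge1$, (F4) with $\beta=1/2$ gives

$$H(\hat b_1\mid J_1)\le H(\hat b_1-\lfloor b_1'\rfloor)\le\log\omega_2+C.$$

Summing over the $k$ coordinates proves the claim. $\blacksquare$

**LEMMA 6** *For either choice of $\omega$,*

$$\Pr(E_k')\le\Big\{\frac{C\nu\,\omega\min(\sqrt\lambda,B)}k\Big\}^k.$$

*Proof.* Given $y$, the tuple $J$ is uniform on $k!$ orderings. Therefore

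$$I(y;J,\hat v)\le kA-\log k!+k\log\omega+Ck.$$

Apply (6), conditioning on $(J,\hat v)$ and taking $u=\hat v$. Its first term is

$$\tfrac12\mathbb E\big\{\|P_Sy\|^2-\|P_Sy-\hat v\|^2\big\}\ge\tfrac12\lambda k-Ck.$$

We claim that its second term satisfies

$$\mathbb E\,D(\mathbb P_{y\mid J,\hat v}\|N_{\hat v})\ge k\log_+(\sqrt\lambda/B)-Ck.\tag{18}$$

Only the case $B<\sqrt\lambda$ needs proof. Let

$$\mathcal I=\Big\{i:\ \|m_{J_i}\|^2-\sum_{l\ne i}|\langle m_{J_i},m_{J_l}\rangle|\ge\lambda/2\Big\}.$$

By (13) and Markov's inequality, $\mathbb P(i\notin\mathcal I)\le CkB/\lambda\le CB^2/\lambda$.

Fix $(J,\hat v)$. Under $N_{\hat v}$, the vector $(\Lambda_i)_{i\in\mathcal I}$ is Gaussian. By diagonal dominance its covariance is at least $(\lambda/2)\mathbf I$, so its density is at most $(\pi\lambda)^{-|\mathcal I|/2}$. Hence

$$\Psi=\sum_{i\in\mathcal I}\Big\{\log\frac{\sqrt\lambda}{2B}-\frac{|\Lambda_i-\lambda/2|}B\Big\}$$

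satisfies $\int\exp(\Psi)\,dN_{\hat v}\le1$. By (F1) and (13), the left side of (18) is at least

$$k\big(1-CB^2/\lambda\big)\log(\sqrt\lambda/B)-Ck.$$

Since $x^2\log(1/x)$ is bounded on $(0,1]$, this proves (18).

Combining the three estimates,

$$L\ge\tfrac12\lambda k-kA+\log k!-k\log\omega+k\log_+(\sqrt\lambda/B)-Ck.$$

Exponentiate, using $k!\ge(k/3)^k$ and $\exp(A-\lambda/2)=2\nu\sqrt\lambda$. $\blacksquare$

**Proof of Theorem 1.** The two choices in Lemma 5 satisfy

$$\frac{\omega_1\min(\sqrt\lambda,B)}k\le\ell^{3/2}\min\big\{\sqrt k,\sqrt{\lambda/k}\big\},\qquad\frac{\omega_2\min(\sqrt\lambda,B)}k\le2\ell^{3/2}\phi^{-1/2}.$$

The minimum in the first bound is at most $\lambda^{1/4}$. It is also at most $K^{1/2}$ when $k\le K$. Put

$$\Theta=\ell^{3/2}\min\{\lambda^{1/4},K^{1/2},\phi^{-1/2}\}\,\nu.$$

Lemma 6 and the cases treated in the reduction give $\Pr(E_k)\le(C\Theta)^k$ for all $1\le k\le K$. If $C\Theta\le1/2$, summing gives (3). Otherwise (3) is trivial after doubling $C$. $\blacksquare$

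### 5.2 Appendix B: Proofs of the corollaries and Theorem 2

**Proof of Corollaries 2.1 and 2.2.** Under (2), $\nu\asymp(\log p)^{-(1+c)/2}$. Substitute this in (3). $\blacksquare$

**Proof of Corollary 2.3.** The preceding corollaries exclude proper supersets of $M_0$. Put $k_0=|M_0|$, and suppose that $M\not\supseteq M_0$ satisfies $\mathrm{IC}_\lambda(M)\le\mathrm{IC}_\lambda(M_0)$. With $s=|M\setminus M_0|$, this implies

$$\|\{P(M\cup M_0)-P(M_0)\}y\|^2\ge\lambda(s-k_0).$$

By Chernoff's bound, the probability that this occurs for some $s>k_0\lambda$ is at most

$$\sum_{s>k_0\lambda}(5\lambda\nu/s)^s\exp(\lambda k_0/2)\le\sum_{s\ge1}(9\nu)^s\to0.$$

Uniformly over the remaining models, a union bound gives $\|P(M\cup M_0)\epsilon_n\|=O_P(\sigma\log p)$. Write $d_M=\|Q(M)\mu_n\|$. Splitting the residuals inside and outside the span of $M\cup M_0$ gives

$$\mathrm{IC}_\lambda(M)-\mathrm{IC}_\lambda(M_0)\ge d_M^2-2d_M\|P(M\cup M_0)\epsilon_n\|-\lambda k_0\sigma^2.$$

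By (4), all these differences are positive with probability tending to one. $\blacksquare$

**Proof of Theorem 2.** Let $\rho=\max_{i\ne j}|\langle x_i,x_j\rangle|$. Diagonal dominance gives $\phi\ge1-\lambda\rho\to1$.

Let $N$ count the winning singletons, so that $\mathrm EN\sim\sqrt{2/\pi}\,\nu$. The covariance matrix of $(\langle x_i,y\rangle,\langle x_j,y\rangle)$ has eigenvalues in $[1-\rho,1+\rho]$. Comparing densities, the probability that both singletons win is at most

$$\frac{1+\rho}{\sqrt{1-\rho^2}}\Pr\Big(\chi_1^2\ge\frac\lambda{1+\rho}\Big)^2=(1+o(1))\Pr(\chi_1^2\ge\lambda)^2.$$

Therefore

$$\Pr(N>0)\ge\frac{(\mathrm EN)^2}{\mathrm EN+(1+o(1))(\mathrm EN)^2}.$$

Finally, $\nu\to\infty$ if $c<-1$, and $\nu\to1/\sqrt2$ if $c=-1$. $\blacksquare$

## References

1. Arlot S. Minimal penalties and the slope heuristics: a survey. 2019; arXiv:1901.07277.
2. Birgé L, Massart P. Minimal penalties for Gaussian model selection. Probability Theory and Related Fields. 2007; 138:33–73.
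3. Chen J, Chen Z. Extended Bayesian information criteria for model selection with large model spaces. Biometrika. 2008; 95:759–771.
4. Fan J, Shao QM, Zhou WX. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. Annals of Statistics. 2018; 46:989–1017.
5. Fan Y, Tang CY. Tuning parameter selection in high dimensional penalized likelihood. Journal of the Royal Statistical Society, Series B. 2013; 75:531–552.
6. Foster DP, George EI. The risk inflation criterion for multiple regression. Annals of Statistics. 1994; 22:1947–1975.
7. Gao M, Aragam B. Optimality and computational barriers in variable selection under dependence. 2025; arXiv:2510.03990.
8. Guo D, Shamai S, Verdú S. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory. 2005; 51:1261–1282.
9. Guo Y, Zhu Z, Fan J. Best subset selection is robust against design dependence. 2020; arXiv:2007.01478.
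10. Kim Y, Kwon S, Choi H. Consistent model selection criteria on high dimensions. Journal of Machine Learning Research. 2012; 13:1037–1057.
11. Luo S, Chen Z. Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. Journal of Statistical Planning and Inference. 2013; 143:494–504.
12. Russo D, Zou J. Controlling bias in adaptive data analysis using information theory. Proceedings of AISTATS. 2016; 1232–1240.
13. Schwarz G. Estimating the dimension of a model. Annals of Statistics. 1978; 6:461–464.
14. Šidák Z. Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association. 1967; 62:626–633.
15. Talagrand M. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis. 1996; 6:587–600.
16. Tao T. Sumset and inverse sumset theory for Shannon entropy. Combinatorics, Probability and Computing. 2010; 19:603–639.
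17. Zhang Y, Shen X. Model selection procedure for high-dimensional data. Statistical Analysis and Data Mining. 2010; 3:350–358.
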